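# Counting Groups and Detecting Overlap in Partial Correlation Networks from Short Panels

Claude

*Autonomous unpublished manuscript*

**Summary**

Wang & Xu (2026) estimate mixed memberships in a partial-correlation network when the number of groups is given and the panel length $T$ is of larger order than the cross section $N$. We determine what a much shorter panel reveals when the number of groups is fixed and unit characteristics are i.i.d. and bounded. The answer is governed by moments indexed by trees. If two models first differ on a tree with $k\ge2$ edges, a linear-time test separates them once $T\gg N^{1-1/k}$. For serially independent Gaussian panels on dense networks with a common conditional variance, no test needs less, and we obtain the exact limiting error at the threshold. For generic, and hence asymmetric, models in this setting, counting up to two groups takes $N^{2/3}$ periods, up to four $N^{4/5}$, and up to eight $N^{6/7}$. The general exponent is set by the number of rooted trees. Detecting overlap between two groups takes $N^{5/6}$ periods. Panels this short carry asymptotically no information about any given unit's membership.

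**Keywords:** Number of groups; mixed membership; weak factors; tree densities; comparison of experiments. *JEL Classification:* C12; C33; C38; C55.

## 1 Introduction

Two questions come before the estimation of mixed memberships: how many groups there are, and whether they overlap at all. In the two-path mixed-membership partial-correlation network (2PMM-PCN) of Wang & Xu (2026), both must be answered from a panel, because the network is latent. Their theory takes the number of groups $K$ as known or consistently selected, and requires $N/T\to0$. They leave a formal selection rule and the case $N\ge T$ open.

Short panels look unpromising. The groups contribute only bounded eigenvalues to the covariance matrix, and such eigenvalues separate from sampling noise only when $T$ is at least proportional to $N$ (Baik et al. 2005, Paul 2007). That argument, however, ignores how the model is built. Partial correlations are nonnegative, so the cross-sectional average is informative. Moreover, degree normalization makes the group eigenvectors orthogonal to the square roots of the degrees, and not to the constant vector. Unless the groups are exactly balanced, differences in connectivity and sociability therefore act as instruments for the group structure.

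This paper makes three contributions. All concern fixed $K$ and bounded i.i.d. unit characteristics. The procedures allow weak serial dependence and any expected degree $d\gg\log N$. The impossibility results concern serially independent Gaussian panels with $NT/d^2\to0$, which includes dense networks with $T=o(N)$.

First, we solve the problem of distinguishing two models with a common conditional variance. Each finite tree defines a moment of the model. If the smallest tree on which two models differ has $k\ge2$ edges and $T^k/N^{k-1}\to\gamma$, the smallest attainable sum of error probabilities converges to $2\Phi(-\sqrt{\gamma\mathcal I_k}/2)$, with $\mathcal I_k$ explicit.

Second, we give a selector of $K$ that is consistent for generic models, and we show that no selector achieves this with a shorter panel:

| Largest number of groups | 2 | 3–4 | 5–8 | 9–17 | 18–37 |
|---|---|---|---|---|---|
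| Necessary and sufficient | $T\gg N^{2/3}$ | $T\gg N^{4/5}$ | $T\gg N^{6/7}$ | $T\gg N^{8/9}$ | $T\gg N^{10/11}$ |

The breakpoints count rooted trees. Below the threshold, on an open set of models, one of the groups cannot be told from an overlap of the others.

Third, for two groups, $T\gg N^{5/6}$ is necessary and sufficient for a consistent test of pure membership against generic mixed membership.

The analysis draws on three literatures. The first recovers groups or factors from panels. Brownlees et al. (2022) and Wang & Xu (2026) classify units spectrally, and Chevallier & Ost (2024) show that classification needs about $N$ periods in a related binary model. Onatski et al. (2014) study tests below the eigenvalue threshold when factor directions are unspecified. The use of cross-sectional averages goes back to Pesaran (2006).

The second, which is closest, estimates population features from sublinear samples. Kong & Valiant (2018) use unbiased products of sample moments at sample sizes of the form $N^{1-1/k}$, and our statistics extend their idea from paths to trees. Fan et al. (2026) show that a nonparametric prior on $N$ regression coefficients has sample complexity $N^{1-o(1)}$. They conjecture the exponents for priors identified by finitely many moments. Our exact exponents and limiting error concern covariance models and do not address that conjecture. The first unmatched moment also governs weak-signal models with independent observations (Balanov et al. 2026), whereas our observations share latent variables along both dimensions. Skeja et al. (2026) test one planted model against another with low-degree polynomials. Our bounds apply to all tests.

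The third supplies tools. Tree moments are homomorphism densities (Lovász 2012), which characterize fractional isomorphism (Dell et al. 2018, Grebík & Rocha 2022) and underlie message passing (Bayati et al. 2015). Comparing a noisy channel with an erasure channel is due to Körner & Marton (1977), and Polyanskiy & Wu (2020) use it to bound mutual information by percolation. We make the comparison two-sided and asymptotically tight, so that it transfers an entire limit experiment.

Section 2 contains the model, the procedures and the results. Section 3 concludes. All proofs are in Appendix A.

## 2 Methodology

### 2.1 The Model and Its Tree Moments

Unit $i$ has a membership vector $\pi_i$ in the simplex of $\mathbb R^K$, written as a column, a propensity $\Theta_i$, and a sociability $u_i$. Independently across pairs, $i$ and $j$ are linked with probability $\Theta_i\Theta_j\pi_i'B\pi_j$. A link has a Beta weight $W_{ij}$ with mean $u_iu_j$ and arbitrary concentration $\kappa_{ij}$. All other entries of $W$ are zero. With $D_W$ the matrix of weighted degrees, the covariance matrix of $Y_t$ given the network is
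$$
\Sigma=s^2(I-\rho M_W)^{-1},\qquad M_W=D_W^{-1/2}WD_W^{-1/2},\qquad \rho=\frac{\phi}{1+\phi},\qquad s^2=\frac{\sigma^2}{1+\phi}.
$$
Isolated units have zero rows in $M_W$. In a Gaussian panel, $s^2$ is the variance of one series given the others.

**Assumption 1** (Network). *$K$, $B$, $\phi>0$ and $\sigma^2>0$ are fixed. $B$ is positive definite, with unit diagonal and positive entries. We have $\Theta_i=(d/N)^{1/2}\vartheta_i$, where $d\le N$ and $d/\log N\to\infty$. The characteristics $(\pi_i,\vartheta_i,u_i)$ are i.i.d. from a fixed law with $\vartheta\in[c,1]$ and $u\in[c,1)$ for some $c>0$, and $\mathbb P(\pi=e_l)>0$ for $l=1,\dots,K$.*

A *model* always means one satisfying Assumption 1. It is *pure* if $\pi\in\{e_1,\dots,e_K\}$ almost surely. Constants $C$ may depend on the models and trees involved, but not on $N$, $T$ or $d$.

Put $\xi=\vartheta u$, $\bar\pi=\mathbb E(\xi\pi)$ and $\delta=\xi\pi'B\bar\pi$, so that a unit's expected weighted degree is about $d\delta$. Define
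$$
z=(\rho/\delta)^{1/2}\xi B^{1/2}\pi,\qquad \Gamma=\mathbb E(zz'),\qquad x=(I-\Gamma)^{-1/2}z .
$$
Lemma 1 shows that $\|\Gamma\|=\rho<1$. We call $x$ the *loading*, and write $\mu=\mathbb Ex$ and $\Psi=\mathbb E(xx')$.

**Definition 1** (Tree moments). *For a finite tree $H$, attach independent copies $x_v$ of $x$ to its vertices, and set*
$$
\mathsf m(H)=\mathbb E\prod_{\{v,w\}\text{ edge of }H}x_v'x_w .
$$

For a rooted tree $\tau$, define recursively
$$
\beta_\tau=\mathbb E\Big[x\prod_{\upsilon}x'\beta_\upsilon\Big]\in\mathbb R^K, \tag{1}
$$
where $\upsilon$ runs over the subtrees rooted at the children of the root. If $\tau*\tilde\tau$ joins two roots by an edge, then
$$
\mathsf m(\tau*\tilde\tau)=\beta_\tau'\beta_{\tilde\tau}. \tag{2}
$$

Fix a list $\tau_1,\tau_2,\dots$ of the unlabeled rooted trees in order of nondecreasing size, and write $\beta_j=\beta_{\tau_j}$. Thus $\beta_1=\mu$ and $\beta_2=\Psi\mu$. Let $n_r$ be the number of rooted trees with at most $r$ vertices, so that $n_1,n_2,\ldots=1,2,4,8,17,37,\ldots$.

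**Definition 2** (Regularity). *A $K$-group model is regular if $\mathcal D=\det(\beta_1,\dots,\beta_K)\ne0$.*

For $K=2$, regularity says that $\mu$ is not an eigenvector of $\Psi$. It fails when the two groups are exactly symmetric.

For $K=2$, also put $y_j=x'\beta_j$ and
$$
\mathcal O=\det\mathbb E\big[(1,y_1,y_2)'(y_1^2,y_1y_2,y_2^2)\big].
$$
The entry $\mathbb E(y_1^ay_2^b)$ is the moment of a tree with $a$ legs of length one and $b$ legs of length two. Hence $\mathcal O$ involves only trees with at most six edges.

### 2.2 Algorithm

Each edge of a tree is assigned its own block of periods. The noise in different factors is then nearly independent, and it averages out across units.

**Algorithm 1** TreeMoments

**Input:** The panel and an integer $k$.

1. Split the sample into $2k$ consecutive blocks of length $n=\lfloor T/(2k)\rfloor$. Let $\hat S^{(1)},\dots,\hat S^{(k)}$ be the matrices $n^{-1}\sum_tY_tY_t'$ of the odd blocks, with their diagonals set to zero. Let $\hat s^2=(NT)^{-1}\sum_{i,t}Y_{it}^2$.
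2. For each tree $H$ with edges $\{v_e,w_e\}$, $e=1,\dots,j$, where $j\le k$, compute
$$
\hat{\mathsf m}(H)=\frac1{N\hat s^{2j}}\sum_{\iota:V(H)\to\{1,\dots,N\}}\ \prod_{e=1}^j\hat S^{(e)}_{\iota(v_e)\iota(w_e)} .
$$
3. Set $\omega_N=\{N^{-1}(1+N/T)^k+1/\log N\}^{1/4}$.
4. To count groups, take $k=2r-1$. Let $\hat K$ be the number of eigenvalues of $(\hat{\mathsf m}(\tau_j*\tau_l))_{j,l\le n_r}$ above $\omega_N$.
5. To test for overlap between two groups, take $k=6$. Reject purity if the plug-in estimate satisfies $|\hat{\mathcal O}|>\omega_N$.

The sum in Step 2 is evaluated from the leaves inward, with one matrix–vector product per edge. It costs $O(NT)$ operations and needs no knowledge of $d$, $\phi$ or $\sigma^2$.

### 2.3 Theory

The procedures are analyzed under Assumption 2. The lower bounds use Assumption 3, which implies Assumption 2. Both are conditional on the network and the characteristics.

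**Assumption 2** (Weak dependence). *The process $\{Y_t\}$ is stationary with mean zero and covariance $\Sigma$. For all $n$ and all symmetric $A$, $\operatorname{Var}(\sum_{t\le n}Y_t'AY_t)\le Cn\|A\|_F^2$. The absolute regularity coefficients are bounded by deterministic numbers $\bar b_N(h)$ with $\bar b_N(\lfloor cT\rfloor)\to0$ for every $c>0$. Also $T\to\infty$.*

**Assumption 3** (Gaussian panel on a dense network). *The $Y_t$ are i.i.d. $\mathcal N(0,\Sigma)$, $T\to\infty$, and $NT/d^2\to0$.*

#### 2.3.1 Population geometry

**Lemma 1.** *In every model, $\|\Gamma\|=\rho$, and any two loadings have a positive inner product. Up to an orthogonal transformation, a law on $\mathbb R^K$ is the loading law of a $K$-group model if and only if:*

1. *its support is compact and excludes the origin;*
2. *its support lies in the cone of linearly independent generators $w_1,\dots,w_K$, each of whose rays has positive mass;*
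3. *$w_j'(I+\Psi)^{-1}w_l>0$ for all $j,l$.*

*The numbers in (3), scaled to have unit diagonal, form $B$. With the generators scaled accordingly, $\pi$ is proportional to the coordinates of $x$ in that basis. Also $\phi=\|\Psi\|$, and this eigenvalue is simple.*

A set of $K$-group models is called *open* if it is stable under small changes of the generators and of finitely many moments of $x$.

**Lemma 2.**

1. *Let $j\ge n_{r-1}$, where $r\ge2$, and let $P$ be the orthogonal projection onto the span of $\beta_1,\dots,\beta_j$. Then $Px$ has the same $\beta_1,\dots,\beta_j$ as $x$, and the same moments for all trees with at most $2r-2$ edges. This holds for any bounded $x$.*
2. *$\mathcal D$ and $\mathcal O$ are nonzero polynomials in finitely many moments of $x$. Any model can be made to satisfy $\mathcal D\ne0$, and also $\mathcal O\ne0$ if $K=2$, by moving an arbitrarily small mass to finitely many interior points of its cone.*
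3. *Two regular models with the same tree moments have the same $K$, $\phi$, $B$ and law of $\pi$, up to relabeling.*

Part (2) is the sense in which $\mathcal D\neq0$ and $\mathcal O\ne0$ are generic.

#### 2.3.2 The two layers of randomness

**Lemma 3** (Estimation of tree moments). *Under Assumptions 1 and 2, for every tree $H$ with at most $k$ edges,*
$$
\hat{\mathsf m}(H)-\mathsf m(H)=O_p\big\{d^{-1/2}+N^{-1/2}(1+N/T)^{k/2}\big\}=O_p(\omega_N^2).
$$

**Lemma 4** (Removal of the network layer). *Under Assumptions 1 and 3, the joint law of the characteristics and the panel is within $o(1)$ in total variation of the law under which*
$$
Y_{it}/s=N^{-1/2}x_i'f_t+\varepsilon_{it}, \tag{3}
$$
*where the $f_t\sim\mathcal N(0,I)$ and $\varepsilon_{it}\sim\mathcal N(0,1)$ are independent of each other and of the characteristics.*

#### 2.3.3 What a short panel can distinguish

Let $\mathbb P_N$ and $\tilde{\mathbb P}_N$ be the laws of the panel alone under two models. The smallest sum of the two error probabilities of a test between them is $1-\mathrm{TV}(\mathbb P_N,\tilde{\mathbb P}_N)$. For a tree $H$, let $\ell(H)$ be its number of leaves and $\operatorname{aut}(H)$ its number of automorphisms.

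**Theorem 1.** *Let $k\ge2$. Consider two models with the same $s^2$ and $d$, possibly with different numbers of groups, whose moments agree on all trees with fewer than $k$ edges. Summing over unlabeled trees, put*
$$
\mathcal I_k=\sum_{H\text{ with }k\text{ edges}}\frac{\{\tilde{\mathsf m}(H)-\mathsf m(H)\}^2}{\operatorname{aut}(H)\,(1+\|\mu\|^2)^{\ell(H)}} .
$$

1. *Under Assumption 3, if $T^k/N^{k-1}\to\gamma\in[0,\infty)$, then*
$$
\mathrm{TV}(\mathbb P_N,\tilde{\mathbb P}_N)\to2\Phi\big(\tfrac12\sqrt{\gamma\mathcal I_k}\big)-1,
$$
*where $\Phi$ is the standard normal distribution function.*
2. *Under Assumption 2, if $\mathcal I_k>0$ and $T^k/N^{k-1}\to\infty$, a test based on Algorithm 1 has both error probabilities tending to zero.*

By Lemma 2(3), any two regular models that differ in $K$, $\phi$, $B$ or the law of $\pi$, beyond relabeling, can be separated with $T=N^{1-\epsilon}$ for some $\epsilon>0$. This happens although no individual can be classified.

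**Proposition 1.** *Suppose Assumptions 1 and 3 hold and $T\le N^{1-\epsilon}$ for some $\epsilon>0$. For each fixed $j$, the joint law of $(\pi_1,\dots,\pi_j)$ and the panel is within $o(1)$ in total variation of the product of its two marginals.*

#### 2.3.4 The number of groups and the presence of overlap

**Theorem 2.** *Let $K\ge2$, define $r$ by $n_{r-1}<K\le n_r$, and put*
$$
T_K=N^{1-1/(2r-1)} .
$$

1. *Suppose Assumption 2 holds and $T/T_K\to\infty$. With probability tending to one, $\hat K$ does not exceed the true number of groups, and it equals that number if the model is regular with at most $K$ groups.*
2. *There is a nonempty open set of regular $K$-group models, each having a regular $(K-1)$-group partner with the following property under Assumption 3. If $T=O(T_K)$, then $\limsup\mathrm{TV}(\mathbb P_N,\tilde{\mathbb P}_N)<1$. If $T=o(T_K)$, then $\mathrm{TV}(\mathbb P_N,\tilde{\mathbb P}_N)\to0$. For $K=2$, every regular model has such a partner.*

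*Hence, under Assumption 3, a selector consistent at every regular model with at most $K$ groups exists if and only if $T/T_K\to\infty$.*

For $K=2$, the model and its partner first differ on the path with three edges, and
$$
\mathcal I_3=\frac{\{\|\Psi\mu\|^2-(\mu'\Psi\mu)^2/\|\mu\|^2\}^2}{2(1+\|\mu\|^2)^2}.
$$

Without the cone restrictions of Lemma 1, the lower bound holds at every regular law.

**Corollary 1.** *Consider the weak-factor model (3) with i.i.d. bounded loadings of arbitrary fixed law. Theorem 2 holds with "factors" in place of "groups", and every regular $K$-factor law has a partner.*

**Theorem 3.** *Consider two-group models.*

1. *Suppose Assumption 2 holds and $T/N^{5/6}\to\infty$. The rejection probability in Step 5 of Algorithm 1 tends to zero at every pure model, and to one at every model with $\mathcal O\ne0$.*
2. *There is a nonempty open set of models with $\mathcal O\ne0$, each having a pure two-group partner with the following property under Assumption 3. If $T=O(N^{5/6})$, then $\limsup\mathrm{TV}(\mathbb P_N,\tilde{\mathbb P}_N)<1$. If $T=o(N^{5/6})$, then $\mathrm{TV}(\mathbb P_N,\tilde{\mathbb P}_N)\to0$.*

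### 2.4 Discussion of the thresholds and scope

The proof of Theorem 1 explains why trees appear. For testing purposes, observing all units in every period is equivalent to observing a few randomly chosen units per period with a proportionately stronger signal. In a short panel, the graph of sampled unit–period pairs breaks into small trees. Up to subpolynomial factors, $T^k/N^{k-1}$ of them contain $k$ periods, and smaller ones cannot reveal a moment with $k$ edges.

The exponent in Theorem 2 comes from (2). Certifying rank $K$ takes $K$ different rooted trees. The largest has $r$ vertices, and joining two copies of it takes $2r-1$ edges. Lemma 2(1) shows that smaller trees cannot do the job. Using paths alone, which correspond to powers of the covariance matrix, would take $2K-1$ edges.

The results have three limits.

- Consistency is pointwise in the model. By Theorem 1, the required panel grows as the difference in tree moments shrinks, so nearly symmetric groups remain hard to count.
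- For $K\ge3$, and for overlap, partners within the 2PMM-PCN are constructed on an open set of models and not at every model.
- The lower bounds need $NT/d^2\to0$. In sparser networks our procedures remain valid, but individual links may permit shorter panels.

## 3 Conclusion

In a dense Gaussian 2PMM-PCN with i.i.d. characteristics, a panel of length $N^{1-\epsilon}$ reveals nothing about a given unit's membership. It does reveal the tree moments of the population, each at its own threshold. This yields linear-time procedures for counting groups and for detecting overlap between two groups, with panel-length exponents that cannot be improved over generic models. The thresholds for sparse networks and for overlap among more than two groups remain open, and finite-sample performance is not examined here.

## Appendix A. Proofs

Algorithm 1 is scale invariant and compared models share $s^2$, so we set $s=1$.

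### Proof of Lemma 1

Put $a=(\rho/\delta)^{1/2}\xi\pi$, so that $z=B^{1/2}a$. Both $\xi$ and $\delta$ are bounded away from zero and infinity. The matrix $\mathbb E(aa')B$ has positive entries, is similar to $\Gamma$, and satisfies $\mathbb E(aa')B\bar\pi=\rho\bar\pi$ with $\bar\pi>0$. By the Perron–Frobenius theorem, $\rho$ is the largest eigenvalue of $\Gamma$ and is simple.

Now $I+\Psi=(I-\Gamma)^{-1}$, so $\|\Psi\|=\phi$. Conditions (1)–(3) hold with $w_l=(I-\Gamma)^{-1/2}B^{1/2}e_l$, for which $w_j'(I+\Psi)^{-1}w_l=B_{jl}$. Since any two values of $z$ have a positive inner product, two loadings satisfy $x'x_*=\sum_{j\ge0}z'\Gamma^jz_*\ge z'z_*>0$.

Conversely, take a law satisfying (1)–(3). Scale the generators, define $B$ as stated, and let $a\ge0$ be the coordinates of $x$. Then $B^{1/2}a$ is an orthogonal image of $(I+\Psi)^{-1/2}x$. Hence the positive matrix $\mathbb E(aa')B$ has Perron root $\rho<1$. Let $g>0$ be its Perron vector, put $\psi=a'Bg$, and define $\xi$ and $\pi$ by $\xi\pi=c\psi a$. Then
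$$
\bar\pi=c\rho g,\qquad \delta=c^2\rho\psi^2,\qquad(\rho/\delta)^{1/2}\xi\pi=a .
$$
For small $c$, the choices $u=1/2$, $\vartheta=2\xi$ and $\phi=\rho/(1-\rho)$ give the required model. ∎

### Proof of Lemma 2

(1) The subtrees in the recursion (1) precede $\tau$ in the list, and $(Px)'\beta_l=x'\beta_l$ for $l\le j$. By induction, the $l$-th vector of $Px$ is $P\beta_l=\beta_l$ for $l\le j$.

Every tree has a centroid, that is, a vertex whose removal leaves branches with at most half the vertices each. If $H$ has at most $2r-1$ vertices, these branches $\upsilon$ have at most $r-1$ vertices. Therefore $\mathsf m(H)=\mathbb E\prod_\upsilon x'\beta_\upsilon$ is unchanged.

(2) The recursion shows that $\mathcal D$ is a polynomial in the moments. We exhibit a law at which it is nonzero. For a symmetric matrix $A$, let
$$
h_\tau(i;A)=\sum_{\iota:\ \iota(\text{root})=i}\ \prod_{\{v,w\}}A_{\iota(v)\iota(w)} .
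$$
If $A$ is large enough, the polynomials $h_{\tau_j}(1;A)$, $j\le K$, are linearly independent. Indeed, the monomial given by an injective labeling of $\tau_j$ determines that rooted tree and occurs for no other.

Hence there are $A_1,\dots,A_K$ with $\det(h_{\tau_j}(1;A_l))\neq0$. For the block-diagonal matrix $A$ that they form, of size $n$ say, the vectors $h_{\tau_j}(\cdot\,;A)$ are linearly independent. Some minor of these vectors is thus a nonzero polynomial in $A$, so they are also independent for some positive definite $A$.

Let $x$ be uniform on the columns of $(nA)^{1/2}$. By induction, $\beta_j=n^{-1/2}A^{1/2}h_{\tau_j}(\cdot\,;A)$, so $\beta_1,\dots,\beta_K$ are independent. By the induction in part (1), projecting $x$ on their span gives a law on $\mathbb R^K$ with $\mathcal D\ne0$.

A change of coordinates gives
$$
\mathcal O=\mathcal D^4\det\mathbb E[(1,x_{(1)},x_{(2)})'(x_{(1)}^2,x_{(1)}x_{(2)},x_{(2)}^2)],
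$$
where $x_{(1)},x_{(2)}$ are the coordinates of $x$. The last determinant is a nonzero polynomial in the second and third moments.

Finally, monomials are linearly independent on any ball inside the cone. The moment vectors of finitely supported laws on that ball therefore form a convex set with nonempty interior. The same is true after mixing these laws, with a small fixed weight, into a given law. A nonzero polynomial cannot vanish on such a set, and the conditions of Lemma 1 persist for small weights.

(3) By (2) of Section 2.1, the Gram matrices of the $\beta_j$ agree. So the numbers of groups agree and, after an orthogonal transformation, so do $\beta_1,\dots,\beta_K$. Every mixed moment of $(x'\beta_1,\dots,x'\beta_K)$ is a tree moment. The loading laws are bounded and therefore coincide. Lemma 1 gives the claim. ∎

### Preliminaries on the network layer

Condition on the characteristics. Let $Z$ and $X$ have rows $z_i'$ and $x_i'$, and put
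$$
Q=ZZ'/N,\qquad\Sigma_0=I+XX'/N,\qquad\bar M_{ij}=\frac{W_{ij}}{d\sqrt{\delta_i\delta_j}} .
$$
Then $\rho\bar M=Q-\operatorname{diag}(Q)+E$. Here $E$ is symmetric with zero diagonal, and its upper entries are independent and centered, with
$$
|E_{ij}|\le C/d,\qquad\operatorname{Var}(E_{ij})\le C/(Nd). \tag{4}
$$

Write the weighted degrees as $d\delta_i(1+\eta_i)$. Their conditional means are $d\delta_i\{1+O_p(N^{-1/2})\}$, uniformly in $i$, and their variances are $O(d)$. Bernstein's inequality and a second-moment bound give
$$
\max_i|\eta_i|=o_p(1),\qquad\sum_i\eta_i^2=O_p(N/d). \tag{5}
$$
Also $M_W=D_*\bar MD_*$ with $D_*=\operatorname{diag}\{(1+\eta_i)^{-1/2}\}$. Since $Z'Z/N=\Gamma+O_p(N^{-1/2})$,
$$
R_0:=(I-Q)^{-1}=I+Z(I-Z'Z/N)^{-1}Z'/N,\qquad\|R_0-\Sigma_0\|_F=O_p(N^{-1/2}). \tag{6}
$$

### Proof of Lemma 3

*Network error.* A symmetric matrix with independent centered entries bounded by $a$, and with row sums of variances at most $v^2$, has expected norm at most $C(v+a\sqrt{\log N})$ (Bandeira & van Handel 2016, Section 3). Thus $\|E\|=O_p(d^{-1/2})$. By (5),
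$$
\|D_*QD_*-Q\|=O_p\{N^{-1/2}\|(D_*-I)Z\|_F\}=O_p(d^{-1/2}).
$$
The resolvent identity and (6) give $\|\Sigma-\Sigma_0\|=O_p(d^{-1/2})$. Therefore $S=\operatorname{offdiag}(\Sigma)$ satisfies $\|S-XX'/N\|=O_p(d^{-1/2})$. With Assumption 2, we also get $\hat s^2=1+O_p(d^{-1/2})$.

The entries of $\Sigma$ are nonnegative, and $\Sigma D_W^{1/2}\mathbf 1=(1-\rho)^{-1}D_W^{1/2}\mathbf 1$. By (5), the absolute row sums of $S$ are at most $C$ with probability tending to one. The same holds for $XX'/N$.

Consider $N^{-1}$ times the sum in Step 2 of Algorithm 1, with $S$ on every edge. Replace $S$ by $XX'/N$ one edge at a time. Each replacement changes the value by $N^{-1}v'(S-XX'/N)w$, where $v$ and $w$ have bounded entries. The total change is $O_p(d^{-1/2})$. The final expression is a bounded V-statistic, equal to $\mathsf m(H)+O_p(N^{-1/2})$.

*Panel error.* Condition on the network. The joint law of the odd blocks is within $k\bar b_N(n)=o(1)$ in total variation of the product of its marginals (Yu 1994). We may therefore take the blocks to be independent.

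Put $\Delta^{(e)}=\hat S^{(e)}-S$. By Assumption 2, the second-moment matrix of $\operatorname{vec}\Delta^{(e)}$ has norm at most $C/n$. Expand the product in Step 2. For a nonempty set $F$ of edges with endpoints $V(F)$, the term with $\Delta$ on $F$ and $S$ elsewhere is
$$
U_F=N^{-1}\sum_{\iota:V(F)\to\{1,\dots,N\}}c(\iota)\prod_{e\in F}\Delta^{(e)}_{\iota(v_e)\iota(w_e)} ,
$$
where $c(\iota)$ sums the product of the $S$-factors over the remaining labels.

Deleting $F$ leaves $|F|+1$ components, each containing a vertex of $V(F)$. The row-sum bound gives $|c(\iota)|\le C$ and $\sum_\iota|c(\iota)|\le CN^{|F|+1}$. The second-moment matrix of a tensor product of independent vectors is the tensor product of their second-moment matrices. Hence
$$
\mathbb EU_F^2\le N^{-2}(C/n)^{|F|}\sum_\iota c(\iota)^2\le CN^{-1}(N/T)^{|F|}.
$$
Summing over $F$ completes the proof. ∎

### Proof of Lemma 4

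Put $\epsilon_N=NT/d^2\to0$. By (4),
$$
\mathbb E\|E^2\|_F^2=\mathbb E\operatorname{tr}E^4\le CN/d^2,\qquad\mathbb E\|EZ\|_F^2\le CN/d .
$$
In particular $\|E\|=o_p(1)$. With probability tending to one, $\sum_j\bar M_{ij}^2\le C/d$ for all $i$. So (5) gives $\|M_W-\bar M\|_F^2=O_p(N/d^2)$. Also $\|\operatorname{diag}Q\|_F^2\le C/N$. Next,
$$
(I-Q-E)^{-1}=R_0+R_0ER_0+R_0ER_0E(I-Q-E)^{-1}.
$$
By (6), $\|R_0ER_0-E\|_F=O_p(d^{-1/2})$. By Hölder's inequality for Schatten norms, the last term has Frobenius norm $O_p(\|E^2\|_F)$. Since $d\le N$,
$$
T\|\Sigma-\Sigma_0-E\|_F^2=O_p(\epsilon_N).
$$

The event $\mathcal A=\{T\|E^2\|_F^2\le\epsilon_N^{1/2}\}$ has conditional probability $1-O(\epsilon_N^{1/2})$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, we may condition on $\mathcal A$ and replace $\Sigma$ by $\Sigma_0+E$, at a cost of $o(1)$ in total variation.

It remains to compare this mixture over $E$ with $\mathcal N(0,\Sigma_0)^{\otimes T}$. Let $E_*$ be an independent copy of $E$, and put $V=\Sigma_0^{-1}E_*\Sigma_0^{-1}$. A Gaussian integral, as in Cai & Zhou (2012), gives
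$$
1+\chi^2=\mathbb E\big[\det(I-EV)^{-T/2}\,\big|\,E,E_*\in\mathcal A\big].
$$
On these events $\|EV\|\le1/2$ and $T\|EV\|_F^2\le T\|E^2\|_F\|E_*^2\|_F\le\epsilon_N^{1/2}$. The integrand is therefore at most
$$
\exp\Big\{T\sum_{i<j}V_{ij}E_{ij}+\epsilon_N^{1/2}\Big\}.
$$

Fix $E_*\in\mathcal A$ and remove the conditioning on $E$, which costs a factor $1+o(1)$. The summands $TV_{ij}E_{ij}$ are independent, centered and bounded by $CT/d\le1$. Since $\|E_*\|_F^2\le\sqrt N\|E_*^2\|_F\le\sqrt{N/T}$, their variances add up to at most
$$
\frac{CT^2\|E_*\|_F^2}{Nd}\le C\frac TN\epsilon_N^{1/2}\to0.
$$
Using $\mathbb Ee^U\le e^{\operatorname{Var}U}$ for centered $|U|\le1$, we obtain $\chi^2\to0$, uniformly in the characteristics. ∎

### Proof of Theorem 1

For part (2), choose a tree with $k$ edges on which the models differ, and select the model whose moment is nearer to $\hat{\mathsf m}(H)$. Lemma 3 shows that this test is consistent.

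For part (1), Lemma 4 reduces the problem to model (3). From here on we use only that the loadings are i.i.d. and bounded, with $\mu\ne0$. Total variation in (3) is nondecreasing in $T$, so the case $\gamma=0$ follows from the case $\gamma>0$. Assume $\gamma>0$.

Pad both loadings with zeros to a common dimension $p\ge2$. The one-edge moment $\|\mu\|^2$ is common to the two models. After an orthogonal transformation, both have $\mu=\|\mu\|e_1$. Put
$$
R=\log N,\qquad L=\exp\sqrt{\log N}.
$$
Thus $L$ exceeds every power of $R$, and $L=N^{o(1)}$.

**Step 1: an affine observation law.** Write $f_t=(f_{t1},f_t^\perp)$, and condition on $|f_{t1}|\le R$ and $\|f_t^\perp\|\le R$ for all $t$. This costs $o(1)$ in total variation. The two parts of $f_t$ remain independent, and $f_t^\perp$ remains spherically symmetric. The inputs $g_{it}=x_i'f_t$ now lie in $[-CR,CR]$.

Let $\varphi$ be the standard normal density and $\bar y=y\mathbf 1\{|y|\le R\}$. Let $\mathsf A_g$ have density $\varphi(y)(1+g\bar y/\sqrt N)$. With $a=g/\sqrt N$,
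$$
\chi^2\{\mathcal N(a,1)\,\|\,\mathsf A_g\}\le2\int(e^{ay-a^2/2}-1-a\bar y)^2\varphi(y)\,dy\le CR^4/N^2 .
$$
Drawing every $Y_{it}$ from $\mathsf A_{g_{it}}$ thus changes the law of the panel by at most $C(TR^4/N)^{1/2}=o(1)$, uniformly in the inputs.

**Step 2: comparison with sparse sampling.** Let $q^\pm=(1\pm1/\log N)L/N$. Under $\mathsf S_g^\pm$, the output is $0$ with probability $1-q^\pm$, and is otherwise a sign with mean $g/\sqrt L$.

Each of the three families has densities $1+g\psi$ with respect to its member at $g=0$, with $\sup|g\psi|=o(1/\log N)$. The Kullback–Leibler divergence between the members at $g$ and $h$ has second derivative $\mathbb E_0\{\psi^2/(1+g\psi)\}$ in $g$. It therefore equals
$$
\tfrac12(g-h)^2\,\mathbb E_0\psi^2\,\{1+o(1/\log N)\}.
$$
Here $N\mathbb E_0\psi^2$ is $1+o(1/\log N)$ for $\mathsf A$ and $1\pm1/\log N$ for $\mathsf S^\pm$. For large $N$ and all $g,h\in[-CR,CR]$,
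$$
D(\mathsf S^-_g\|\mathsf S^-_h)\le D(\mathsf A_g\|\mathsf A_h)\le D(\mathsf S^+_g\|\mathsf S^+_h). \tag{7}
$$

The same ordering holds for the divergence between the output laws generated by *any* two joint laws of the array $(g_{it})$. To see this, change the family at one entry at a time, and let $O$ denote the other outputs. Each family is affine in $g$. So the conditional law of the remaining output is the member of the family at $\mathbb E(g_{it}\mid O)$, computed under the relevant input law. By the chain rule, the total divergence is the divergence of $O$ plus the average divergence between two such members. The first term does not change, and (7) orders the second.

**Step 3: the sampling graph.** In Steps 3–5, consider either sparse experiment and write $q=q^\pm$. The nonzero outputs form a bipartite graph $\mathcal G$ between units and periods. Its edges are independent with probability $q$, and it is independent of the inputs.

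Take a fixed connected graph with $j$ periods and $b$ units. It has at least $j+b-1$ edges, and at least $j+b$ if it has a cycle. Its expected number of copies in $\mathcal G$ is at most $N^{1+o(1)}(T/N)^j$, or $N^{o(1)}(T/N)^j$ if it has a cycle. Since $T/N\asymp N^{-1/k}$,
$$
\text{this number is }o(1)\text{ if }j>k\text{ or if the graph has a cycle.} \tag{8}
$$
Apply (8) to minimal subtrees spanning $k+1$ periods and to cycles with at most $k$ periods. With probability tending to one, every component is a tree with at most $k$ periods. By Chernoff's bound, every period also has $(1+o(1))L$ neighbors. We work on these events.

Call an edge *pendant* if its unit has degree one. Deleting such units from a component leaves its *skeleton*, which is the minimal subtree spanning its periods.

For a tree $H$ with $k$ edges, form $H^*$ by placing a period on each edge and deleting the leaves of $H$. If $H$ has $b$ internal vertices, then $H^*$ has $J_H=k+b-1\ge2$ edges and $\operatorname{aut}(H)$ automorphisms. The number $n_H$ of copies of $H^*$ has mean
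$$
(1+o(1))\frac{T^kN^bq^{J_H}}{\operatorname{aut}(H)}=(1+o(1))\frac{\gamma L^{J_H}}{\operatorname{aut}(H)}\to\infty .
$$
The union of two distinct intersecting copies has a cycle or more than $k$ periods. By (8), $\operatorname{Var}(n_H)\le\mathbb En_H+o(1)$. Hence
$$
n_H=(1+o_p(1))\,\gamma L^{J_H}/\operatorname{aut}(H). \tag{9}
$$
On our events, $n_H$ is the number of components with skeleton $H^*$.

**Step 4: the likelihood ratio of a component.** Let $\mathcal F$ be generated by $\mathcal G$ and the pendant signs. Given the factors, a pendant sign at period $t$ has mean $\mu'f_t/\sqrt L$ under both models. So $\mathcal F$ and the factors have the same joint law under both. Given $\mathcal F$, the $f_t$ are independent, each $f_t^\perp$ keeps its law and is independent of $f_{t1}$, and the skeleton loadings are i.i.d. and independent of the factors.

Components are therefore conditionally independent. Signs $(\varsigma_e)$ on a skeleton with edge set $\mathcal E$ have conditional probability
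$$
2^{-|\mathcal E|}\sum_{F\subseteq\mathcal E}L^{-|F|/2}\,m_F\prod_{e\in F}\varsigma_e,\qquad m_F=\mathbb E\Big[\prod_{(i,t)\in F}x_i'f_t\,\Big|\,\mathcal F\Big]. \tag{10}
$$

Integrate over $f_t$ first. By spherical symmetry, a product of linear forms in $f_t^\perp$ has mean proportional to a sum over pairings, with pair factors $x_i'x_j-(x_i'\mu)(x_j'\mu)/\|\mu\|^2$. Period $t$ thus contributes a linear combination of terms in which its $F$-neighbors are split into pairs, with factors $x_i'x_j$, and singletons, with factors $x_i'\mu$. The coefficients are the same under both models.

A factor $x_i'\mu$ represents an edge from $i$ to a new leaf. Hence $m_F$ is a linear combination of products of tree moments. Each of these trees receives at most one edge from each period, since otherwise the component would contain a cycle.

It follows that $\tilde m_F=m_F$ unless some tree receives an edge from each of $k$ periods. The incidences used by that tree then connect all the periods, so they make up the whole skeleton, and each period has at most two of them. Thus $F=\mathcal E$, and the skeleton is $H^*$ for some $H$ with $k$ edges.

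For such a component $\mathcal C$, write
$$
\mathbb E(f_t\mid\mathcal F)=b_t\mu,\qquad\mathbb E(f_tf_t'\mid\mathcal F)=a_NI+c_t\mu\mu',
$$
where $a_N\to1$ is deterministic. The first formula applies to the $\ell(H)$ periods on leaf edges of $H$, and the second to the other periods. A factor $\mu\mu'$ cuts $H$ at an interior edge into trees with fewer than $k$ edges, so such terms are equal under the two models. Therefore
$$
\tilde m_{\mathcal E}-m_{\mathcal E}=a_N^{k-\ell(H)}\{\tilde{\mathsf m}(H)-\mathsf m(H)\}\prod_{t\text{ on a leaf edge}}b_t .
$$
The sum in (10) is $1+O(R/\sqrt L)$. The likelihood ratio of $\mathcal C$ is thus $1+\zeta_{\mathcal C}$, where, uniformly,
$$
\zeta_{\mathcal C}=(1+o(1))\,L^{-J_H/2}\{\tilde{\mathsf m}(H)-\mathsf m(H)\}\prod_{e\in\mathcal E}\varsigma_e\prod_{t\text{ on a leaf edge}}b_t . \tag{11}
$$
All other components have likelihood ratio one.

**Step 5: the limit of the sparse experiments.** Period $t$ has $L_t=(1+o(1))L$ pendant signs. Let $\bar\varsigma_t$ be their sum divided by $\sqrt L$. Then $\bar\varsigma_t\Rightarrow\mathcal N(0,1+\|\mu\|^2)$. Up to a constant, their log-likelihood at $f_{t1}=w$ is
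$$
w\|\mu\|\bar\varsigma_t-\frac{w^2\|\mu\|^2L_t}{2L}+O(R^3/\sqrt L),\qquad|w|\le R .
$$
Bayes' formula gives $b_t=\bar\varsigma_t/(1+\|\mu\|^2)+o_p(1)$. By Jensen's inequality, $b_t$ has a bounded fourth moment. Hence, uniformly in $t$,
$$
\mathbb E(b_t^2\mid\mathcal G)\to1/(1+\|\mu\|^2).
$$

Given $\mathcal G$, the $b_t$ are independent and bounded by $CR$. Chebyshev's inequality, (9) and (11) yield
$$
\sum_{\mathcal C}\zeta_{\mathcal C}^2\to_p v^2:=\gamma\mathcal I_k,\qquad\max_{\mathcal C}|\zeta_{\mathcal C}|\le CR^k/L\to0 .
$$
Under the first model and given $\mathcal F$, the $\zeta_{\mathcal C}$ are independent and centered. By (11), their conditional variances also add up to $v^2+o_p(1)$. Lindeberg's theorem gives
$$
\sum_{\mathcal C}\log(1+\zeta_{\mathcal C})\Rightarrow\mathcal N(-v^2/2,v^2). \tag{12}
$$

**Step 6: return to the panel.** For a pair of laws $P_0,P_1$, put
$$
\Upsilon=\frac{d(P_1-P_0)}{d(P_1+P_0)}\in[-1,1],\qquad\bar P_a=\frac{1-a}2P_0+\frac{1+a}2P_1 .
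$$
With expectations under $\bar P_0$, we have $\mathbb E\Upsilon=0$, $\mathrm{TV}(P_0,P_1)=\mathbb E|\Upsilon|$ and, for $|a|<1$,
$$
D(\bar P_a\|\bar P_0)=\mathbb E\{(1+a\Upsilon)\log(1+a\Upsilon)\}=\sum_{j\ge2}\frac{(-a)^j\,\mathbb E\Upsilon^j}{j(j-1)} . \tag{13}
$$

The limiting likelihood ratio in (12) has mean one, so the likelihood ratios are uniformly integrable. In both sparse experiments, (13) therefore converges to its value for the pair $\mathcal N(0,1)$, $\mathcal N(v,1)$.

The mixtures $\bar P_a$ are generated by mixtures of the input laws. By Step 2, the value of (13) for the $\mathsf A$-experiment lies between its two sparse values, and so has the same limit for every $a$. Every weak limit point of the law of $\Upsilon$ in the $\mathsf A$-experiment thus has the moments of the Gaussian pair. These moments determine a law on $[-1,1]$. Hence $\mathbb E|\Upsilon|\to2\Phi(v/2)-1$, and Step 1 completes the proof. ∎

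### Proof of Proposition 1

Steps 1 and 2 above apply whenever $T\le N^{1-\epsilon}$. Fix two values of $(x_1,\dots,x_j)$ and consider the $\mathsf S^+$-experiment. The graph and the signs of all other units have the same law under both values. Each sign of the first $j$ units has conditional probabilities in $[1/4,3/4]$.

By the chain rule, the divergence is at most $jTq^+\log3\to0$. By Steps 1 and 2, the conditional laws of the panel (3) are within $o(1)$ in total variation, uniformly in the two values. Average over one of the values and apply Lemma 4. ∎

### Proof of Theorem 2 and Corollary 1

(1) By equation (2), the population matrix in Step 4 of Algorithm 1 is the Gram matrix of $\beta_1,\dots,\beta_{n_r}$. Its rank is at most the number of groups, with equality for a regular model with at most $n_r$ groups. Its entries involve at most $2r-1$ edges. By Lemma 3 they are estimated with error $O_p(\omega_N^2)$, where $\omega_N\to0$. By Weyl's inequality, $\hat K$ equals the rank with probability tending to one.

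(2) Let $P$ project onto the span of $\beta_1,\dots,\beta_{K-1}$. Let $\mathcal U$ be the set of regular $K$-group models for which:

- $Pw_1,\dots,Pw_{K-1}$ are linearly independent;
- $Pw_K$ is a combination of them with positive coefficients;
- $(Pw_j)'(I+P\Psi P)^{-1}Pw_l>0$ for $j,l<K$.

These conditions are open. On $\mathcal U$, Lemma 1 shows that $Px$ is the loading of a $(K-1)$-group model, to which we give the same $s^2$ and $d$. For $K\ge3$, the pure units of group $K$ become mixed units of this partner.

Since $K-1\ge n_{r-1}$, Lemma 2(1) shows that the partner is regular and matches all trees with fewer than $2r-1$ edges. Apply Theorem 1(1) with $k=2r-1$ along subsequences on which $T/T_K$ converges. For $K=2$, we have $w_l'\mu>0$ by Lemma 1, so every regular model lies in $\mathcal U$.

It remains to show that $\mathcal U$ is nonempty. By Lemma 2(2), there is a regular $(K-1)$-group model with an atom $w_0$ in the interior of its cone. Embed it in $\mathbb R^K$, and move half of that atom to $w_K=(w_0,\epsilon)$. As $\epsilon\downarrow0$, the moments converge to those of the embedded law, and $P$ converges to the coordinate projection. For small $\epsilon>0$, the new law therefore satisfies Lemma 1 and the three conditions above. A further small perturbation makes it regular, by Lemma 2(2).

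For the corollary, the proof of Lemma 3 applies with $\Sigma=\Sigma_0$ and $d=N$. The proof of Theorem 1(1) was given for model (3), and regularity implies $\mu\neq0$. The law of $Px$ is always an admissible $(K-1)$-factor law. ∎

### Proof of Theorem 3

(1) In a pure model, $(y_1,y_2)$ lies on two lines through the origin. A nonzero quadratic form vanishes on these lines, so $\mathcal O=0$. By Lemma 3, $\hat{\mathcal O}-\mathcal O=O_p(\omega_N^2)$ with $\omega_N\to0$, which proves the claim.

(2) *Reduction to a moment problem.* For a regular two-group model, use $(y_1,y_2)$ as coordinates on $\mathbb R^2$. Suppose a second law has the same values of
$$
\mathbb E(y_1^ay_2^b),\qquad a+2b\le5. \tag{14}
$$
Then it has the same $\mu$ and $\Psi$, and hence the same $\beta_1$ and $\beta_2$. It also has the same $\beta_3$ and $\beta_4$, which are $\mathbb E(xy_1^2)$ and $\mathbb E(xy_2)$ in some order.

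A tree with at most six vertices either has a vertex whose branches have at most two vertices, or joins two rooted trees with three vertices each. So the two laws agree on all trees with at most five edges. By Theorem 1(1) with $k=6$, it suffices to match (14) by a pure model.

Put $c_{n,b}=\mathbb E(y_1^{n-b}y_2^b)$. Then (14) prescribes $b=0$ for $n=0,5$, $b\le1$ for $n=1,4$, and $b\le2$ for $n=2,3$. By Lemma 1, $y_1>0$. A pure law with rays $y_2=\lambda_jy_1$ has
$$
c_{n,b}=p_{n,1}\lambda_1^b+p_{n,2}\lambda_2^b, \tag{15}
$$
where $p_{n,j}$ is the integral of $y_1^n$ over ray $j$.

*A base model.* Start from a pure model whose loadings are uniform on a segment of each ray. By Lemma 1, two rays at an acute angle and segments close to the origin will do. Adding a small polynomial to the density on a segment produces any sufficiently small change of its first six moments, counting the mass. This is because the Gram matrix of the monomials is invertible.

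Changing only the first moment on one ray turns $\mu$ and leaves $\Psi$ fixed. Since $\Psi$ has distinct eigenvalues, this makes the model regular. Then changing only the third moment leaves the coordinates fixed and ensures
$$
c_{2,1}/c_{2,0}\ne c_{3,1}/c_{3,0}. \tag{16}
$$
Call the result the base model.

*Matching.* Take any two-group model whose moments up to order five are close to those of the base. It is regular, and its $c_{n,b}$, computed in its own coordinates, are close to the base values. By (16), the linear system
$$
c_{n,2}-\alpha_1c_{n,1}+\alpha_0c_{n,0}=0,\qquad n=2,3,
$$
has a unique solution, close to that of the base. The roots $\lambda_1,\lambda_2$ of $\lambda^2-\alpha_1\lambda+\alpha_0$ are therefore real, distinct and close to the base slopes.

For $n=1,\dots,4$, solve (15) with $b=0,1$ for $p_{n,1}$ and $p_{n,2}$. The equations with $b=2$ then hold, because $\lambda_j^2=\alpha_1\lambda_j-\alpha_0$. Keep $p_{0,1}$, $p_{0,2}$ and $p_{5,1}$ at their base values, and set $p_{5,2}=c_{5,0}-p_{5,1}$.

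All the $p_{n,j}$ are close to their base values, so they are the moments of positive densities on the base intervals for $y_1$. The resulting law on two rays matches (14) and satisfies Lemma 1 by continuity. It is the required pure partner.

Finally, by Lemma 2(2), this neighborhood of the base contains a nonempty open set of models with $\mathcal O\ne0$. ∎
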